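\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{A.\arabic{Lemma}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\var{{\rm var}}
\def\vect{{\rm vec}}
\def\pr{{\rm pr}}
\def\EE{\mathbb E}
\def\cM{{\cal M}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cC{{\cal C}}
\def\cN{{\cal N}}
\def\cW{{\cal W}}
\def\fB{{\mathfrak B}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\begin{center}
{\Large\bf Efficient and doubly robust estimation of average causal effect under sufficient dimension reduction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}:
We study the average causal effect when either the propensity score or the two mean responses follow multiple index models, and it is not known which. The shrinkage estimator of Ghosh, Ma and de Luna is optimal among weighted averages of two given estimators. We construct a doubly robust estimator that attains the semiparametric efficiency bound determined by whichever response models are correct. The variance can fall by an arbitrarily large factor. Only the link functions of the correct models need to be smooth, of order above $\max(1,d/2)$ for $d$ indices, and the threshold $d/2$ cannot be lowered. A second estimator gives confidence intervals that are valid uniformly over the union of the models, even where the indices are not identified. Finally, we find the exact trade-off, over all estimators, between efficiency under the response models and local risk under their misspecification.

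\section{Introduction}

Observational studies often record too many covariates for nonparametric adjustment, while parametric adjustment is easily misspecified. Sufficient dimension reduction offers a compromise, in which the propensity score and the mean responses are unknown functions of a few linear combinations of the covariates. This paper asks how precisely the average causal effect can be estimated when we do not know which of these models hold.

Liu et al.\ (2018) reduced the dimension of the propensity score. Luo et al.\ (2017) reduced that of the responses, and obtained variances that can lie below the bound of Hahn (1998). Ghosh, Ma and de Luna (2018), hereafter GML, fitted all three models and combined an imputation estimator (IMP) with the augmented inverse probability weighting estimator (AIPW) of Robins et al.\ (1994). By their Theorem 3.6, when both are consistent the combination has the least asymptotic variance among their weighted averages. If a response model fails, it reverts to AIPW. GML caution that their inference should not be expected to be uniform.

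Later work treats robustness and efficiency largely separately. Benkeser et al.\ (2017), Bonvini et al.\ (2024) and van der Laan et al.\ (2024) obtain doubly robust normal limits under conditions on regressions given the fitted nuisance functions. Hirshberg and Wager (2021), Gu et al.\ (2026) and Gu (2026) avoid such conditions by balancing a whole function class or its differences. For a response model with unknown index these differences span a dense subspace, so the only weight function balancing them all is the inverse propensity score, which leads back to Hahn's bound. Li (2024) studies efficiency under general restrictions on the mean responses, and van der Laan et al.\ (2023) obtain super-efficient estimators under high-level conditions on a learned submodel. Bickel (1983, 1984) and Armstrong et al.\ (2024) study optimal compromises between a restricted and a robust estimator in Gaussian limit problems.

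We strengthen the theorem of GML in three ways. First, our estimator attains the efficiency bound of the correct response models, whether two, one or none are correct (Theorem \ref{th:eff}). No smoothness is asked of the covariate density, the conditional variances, or a function whose model is wrong. The main step is to balance only a confidence set in which the index is known to nearly the parametric rate. Second, a variant gives uniformly valid inference (Theorem \ref{th:unif}). Third, we prove matching lower bounds over all estimators, including the exact price of super-efficiency (Theorem \ref{th:opt}).

\section{Model and Dimension Reduction}\label{sec:model}

Let $T\in\{0,1\}$ be the treatment, $Y_0,Y_1$ the potential responses and $X\in[-1,1]^p$ the covariates. We observe $n$ independent copies of $O=(X,T,Y)$, where $Y=Y_T$, with law $P$. Under strong ignorability the average causal effect is $D=E(\mu_1-\mu_0)$, where $\mu_t=E(Y\mid X,T=t)$. Write
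\[
A_t=I(T=t),\quad \pi_t=E(A_t\mid X),\quad \omega_t=1/\pi_t,\quad \epsilon_t=Y-\mu_t,\quad \sigma_t^2=E(\epsilon_t^2\mid X,T=t),
\]
and let $\|\cdot\|$ be the $L_2(P)$ norm. All laws considered satisfy, for a known $L\ge2$,
\begin{equation}\label{eq:bounds}
\pi_t\ge1/L,\qquad\sigma_t^2\ge1/L,\qquad E(Y^4\mid X,T)\le L .
\end{equation}

For $1\le d<p$, split $x$ into its first $d$ coordinates $x_{(1)}$ and the rest $x_{(2)}$. Following GML, we parameterize the index as $z_B(x)=x_{(1)}+B\trans x_{(2)}$, with $B\in\fB=[-L,L]^{(p-d)\times d}$. Let $\cH(d,s)$ be the set of functions on $[-1-pL,1+pL]^d$ whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$, those of order $k$ being H\"older with exponent $s-k$ and constant $L$. Put $\cF(d,s)=\{m\circ z_B:B\in\fB,\ m\in\cH(d,s)\}$. The propensity model and the two response models are
\[
\cM_\pi=\{P:{\rm logit}\,\pi_1\in\cF(d_\alpha,s_\alpha)\},\qquad \cM_t=\{P:\mu_t\in\cF_t\},\quad \cF_t=\cF(d_t,s_t).
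\]
Under $\cM_\pi$, $\omega_t$ lies in $\cW_t=\{1+e^{(1-2t)f}:f\in\cF(d_\alpha,s_\alpha)\}$. We work in the union model
\[
\cM=\cM_\pi\cup(\cM_0\cap\cM_1).
\]
Let $S(P)=\{t:P\in\cM_t\}$ list the correct response models, and let $\cM(P)$ be the set of laws in $\cM$ that lie in $\cM_t$ for all $t\in S(P)$.

\subsection{Efficient Weights under the Response Models}

For $t\in S(P)$ write $\mu_t=m_t(Z_t)$ with $Z_t=z_{B_t}(X)$, and define
\begin{gather*}
G_t=\vect\{X_{(2)}\nabla m_t(Z_t)\trans\},\qquad\rho_t=\pi_t/\sigma_t^2,\qquad a_t=1/E(\rho_t\mid Z_t),\\
\wt G_t=G_t-a_tE(\rho_tG_t\mid Z_t),\qquad I_t=E(\rho_t\wt G_t\wt G_t\trans),\qquad
w_t=\sigma_t^{-2}\{a_t+E(\wt G_t)\trans I_t^{-1}\wt G_t\}.
\end{gather*}
The inverse exists under Condition C2 below. For $t\notin S(P)$ let $w_t=\omega_t$. Put $\delta_t=\omega_t-w_t$ and
\[
\phi_*=\mu_1-\mu_0-D+A_1w_1\epsilon_1-A_0w_0\epsilon_0,\qquad\zeta=A_1\delta_1\epsilon_1-A_0\delta_0\epsilon_0 .
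\]
Then $\phi_H=\phi_*+\zeta$ is Hahn's influence function. Denote the variances of $\phi_H,\phi_*,\zeta$ by $v_H,v_*,\tau^2$.

Since $E(\rho_t\wt G_t\mid Z_t)=0$, we have $E(\pi_tw_th)=E(h)$ for every square integrable $h=g(Z_t)+b\trans G_t$. Taking $h=\sigma_t^2w_t$ gives $E(\phi_*\zeta)=0$. Hence $v_H=v_*+\tau^2$, and
\begin{equation}\label{eq:vstar}
v_*=\var(\mu_1-\mu_0)+\sum_{t\in S(P)}\{E(a_t)+E(\wt G_t)\trans I_t^{-1}E(\wt G_t)\}+\sum_{t\notin S(P)}E(\sigma_t^2/\pi_t).
\end{equation}
This is the usual projection calculation (cf.\ Li, 2024), and $A_t\wt G_t\epsilon_t/\sigma_t^2$ is the efficient score of Ma and Zhu (2014). The difficulty is to attain $v_*$, because $w_t$ is only measurable and cannot be estimated at any prescribed rate.

\subsection{Calibrated Estimation of Nuisance Functions}\label{sec:cal}

Our fits use a form of defensive forecasting (Vovk et al., 2005; see also Noarov and Roth, 2026), with the quadratic device of Catoni (2012) to allow for unbounded responses. Put $\ell=\log n$ and $\nu=\lfloor n/\ell\rfloor$.

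The input is $\nu$ independent copies of $(W,U_l,V_l;\ l\le k)$, where $k\le2$ and $W$ lies in a cube. The targets are $\theta_l(W)=E(U_l\mid W)/E(V_l\mid W)$. For a known $K\ge1$ we require $E(V_l\mid W)\ge1/K$, $E(U_l^2+V_l^2\mid W)\le K$, and that $(\theta_l)_{l\le k}$ lie in a known closed box ${\cal Y}\subset[-K,K]^k$. We are also given a class $\cC$ of continuous functions bounded by $K$, whose sup-norm covering numbers satisfy
\begin{equation}\label{eq:ent}
\log{\sf N}(e,\cC)\le Ce^{-\gamma}\quad(0<e\le1)\qquad\mbox{for some }0<\gamma<2 .
\end{equation}

Let $\cal D$ consist of minimal $2^{-r}$-nets $\cC_r\subset\cC$, $r\ge0$, and of a sequence that is sup-norm dense among continuous functions bounded by $K$. Assign costs $c(g)$ such that $\sum_{\cal D}e^{-c(g)}\le1$ and $c(g)\le C2^{r\gamma}$ on $\cC_r$. A \emph{test} is a pair $(l,h)$, where $h$ is one of
\[
h(w,y)=\frac{y_{l'}-g(w)}{2K}\quad\mbox{(cost }c(g)+3),\qquad
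h(w,y)=\frac{g(w)-g'(w)}{\|g-g'\|_\infty}\quad\mbox{(cost }c(g)+c(g')+3),
\]
with $l'\le k$ and $g\ne g'$ in $\cal D$. Retain the finitely many tests of cost at most $n$. For each of them and each $\lambda\in\Lambda=\{\pm2^{-r}:0\le r\le\lceil\log_2n\rceil\}$, start from $\Gamma_0=e^{-{\rm cost}}/|\Lambda|$. With $K_1=K(1+K^2)$ and $\chi(x)=1+x+x^2/2$, do the following for $i=1,\dots,\nu$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Phi_l(w,y)=\sum\Gamma_{i-1}\lambda h/(1+K_1\lambda^2h^2)$, summed over $\lambda$ and the tests with first entry $l$. The \emph{forecast} $f_i(w)$ is the lexicographically least $y\in\cal Y$ that equals the projection of $y+\Phi(w,y)$ on $\cal Y$. It exists by Brouwer's theorem.
\item Set $\Gamma_i=\Gamma_{i-1}F_i$, where $F_i=\chi\{\lambda h(U_l-V_ly_l)\}/(1+K_1\lambda^2h^2)$ is evaluated at the $i$th observation and $y=f_i(W_i)$.
\end{enumerate}
We call this \emph{calibration against} $\cC$. By Lemma \ref{lem:cal} the forecasts are consistent for every target, and their errors are nearly orthogonal to small differences of members of $\cC$.

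\section{Average Causal Effect: Estimators and Properties}

We set aside five blocks of $\nu$ observations, with averages $\EE_1,\dots,\EE_5$. The other $N=n-5\nu$ observations have average $\EE_N$. Note that $N/n\to1$. All selections below are from compact sets and are made measurably.

\subsection{The Augmented Weighting Estimator}

\begin{description}
\item[Step 1.] On block 1, for each $t$, calibrate against $\cF_t\cup\cW_t$ with $W=X$, $(U_1,V_1)=(A_tY,A_t)$, $(U_2,V_2)=(1,A_t)$ and ${\cal Y}=[-L,L]\times[1,L]$. Denote the forecasts by $(\mu_{ti},\omega_{ti})$ and their averages over $i$ by $(\bar\mu_t,\bar\omega_t)$. Put
\[
\wh s_t=\nu^{-1}\sum_{i=1}^\nu\{\mu_{ti}+A_t\omega_{ti}(Y-\mu_{ti})\},\qquad\wh s=\wh s_1-\wh s_0 .
\]
Also calibrate $(A_tY^2,A_t)$ against $\{0\}$. Subtract $\bar\mu_t^2$ from the average forecast and truncate to $[1/L,L]$ to obtain $\wh\sigma_t^2$.
\end{description}
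The estimator $\wh D_H=\EE_N\wh s$ aims at Hahn's bound. It serves only as a starting point; Gu (2026) gives related guarantees by another method.

\subsection{The Efficiency Correction}

We next estimate $\delta_t$, for each arm separately, dropping the subscript $t$. If $\cN$ or $\cN'$ below is empty, we set $\wh\delta=\wh f=0$.
\begin{description}
\item[Step 2.] Let $\cN=\{(B,m)\in\fB\times\cH:\EE_2(m\circ z_B-\bar\mu)^2\le n^{-1/5}\}$. Pick $(\wt B,\wt m)\in\cN$ and set $\wh G=\vect[X_{(2)}\nabla\wt m\{z_{\wt B}(X)\}\trans]$.

\item[Step 3.] Let $\fB_n\subset\fB$ be a $1/n$-net with polynomially many points. For each $B\in\fB_n$ and each coordinate $q$ of $(\bar\omega,\wh G/\wh\sigma^2)$, calibrate $(U,V)=(Aq,A/\wh\sigma^2)$ against $\cH$ on block 3, with $W=z_B(X)$. If $\bar f$ is the average forecast, put $q^B=q-(\bar f\circ z_B)/\wh\sigma^2$. Collect the results as $(\delta^B,J^B)$.

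\item[Step 4.] Form the confidence set
\[
\cN'=\Big\{(B,m)\in\cN:\max_{B'\in\fB_n}|\EE_4\{AJ^{B'}(Y-m\circ z_B)\}|\le\ell^2n^{-1/2}\Big\}.
\]
Pick $(\wh B,\wh m)\in\cN'$. Let $\wh f=\wh m\circ z_{\wh B}$, and let $\check B$ be a point of $\fB_n$ nearest to $\wh B$.

\item[Step 5.] Let $\wt\delta=\delta^{\check B}-\wh\eta\trans J^{\check B}$, where $\wh\eta$ solves the linear equations $\EE_5(A\wh G\wt\delta)=0$. Set $\wh\delta=\wt\delta$ if the solution is unique, $|\wh\eta|\le\ell$, and
\begin{gather}
\sup_{(B,m)\in\cN'}|\EE_5\{A\wt\delta(m\circ z_B-\wh f)\}|\le n^{-1/2}/\ell,\label{eq:ch1}\\
\EE_5\{A(\bar\omega-\wt\delta)^2\}\ge1/2,\qquad
\EE_5\{A(\bar\omega-\wt\delta)^2(Y-\wh f)^2\}\le\EE_5\{A\bar\omega^2(Y-\wh f)^2\}.\label{eq:ch2}
\end{gather}
Otherwise set $\wh\delta=0$.
\end{description}
The checks in Step 5 discard any correction whose bias cannot be certified to be small. This protects against unidentified indices. Finally, put
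\[
\wh\zeta_t=A_t\wh\delta_t(Y-\wh f_t),\qquad\wh\zeta=\wh\zeta_1-\wh\zeta_0,\qquad\wh\Delta=\EE_N\wh\zeta,\qquad\wh\tau^2=\EE_N\wh\zeta^2 .
\]

\subsection{The Shrinkage Estimators}

Let $\kappa_n\to\infty$, as slowly as desired. The \emph{efficient shrinkage estimator} is
\[
\wh D_*=\wh D_H-\max\{-\kappa_nN^{-1/2},\min(\wh\Delta,\kappa_nN^{-1/2})\}.
\]
For uniform inference we also test the propensity model. Let $R=1$ if $\min_{g\in\cW_1}\EE_2(g-\bar\omega_1)^2>n^{-1/5}$, and $R=0$ otherwise. For a bounded continuous $\psi$, define
\[
\wh D_\psi=\wh D_H-R\wh\Delta-(1-R)N^{-1/2}\wh\tau\,\psi(N^{1/2}\wh\Delta/\wh\tau),
\]
the last term being zero if $\wh\tau=0$. We write $\wh D_0$ for the choice $\psi=0$. Let $\wh v_*$ and $\wh v_0$ be the sample variances of $\wh s-\wh\zeta$ and $\wh s-R\wh\zeta$ over the last $N$ observations.

\subsection{Asymptotic Properties of the Estimators}

We use the following conditions.
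\begin{enumerate}[label=C\arabic*]
\item $s_t>\max(1,d_t/2)$ for $t=0,1$, and $s_\alpha>d_\alpha/2$.
\item For $t\in S(P)$, $B_t$ is the only $B\in\fB$ such that $\mu_t=m\circ z_B$ almost surely for some $m\in\cH(d_t,s_t)$, and $E\{\var(G_t\mid Z_t)\}$ is nonsingular.
\item For $t\in S(P)$, the first $d_t$ covariates have a conditional Lebesgue density given the others, and $Z_t$ has a bounded density.
\end{enumerate}
Under C1, all classes used above satisfy (\ref{eq:ent}) (van der Vaart and Wellner, 1996, Theorem 2.7.1). We call $P$ \emph{regular} if it satisfies C2 and C3. The remaining covariates may be discrete, and no density need be continuous or bounded away from zero.

\begin{Theorem}\label{th:eff}
Assume C1.
\begin{enumerate}[label=(\alph*)]
\item For every $P\in\cM$, $(N/\wh v_*)^{1/2}(\wh D_*-D)\to{\rm N}(0,1)$ in distribution and $\wh v_*\le v_H+o_p(1)$. The convergence in distribution is uniform over $\cM_0\cap\cM_1$.
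\item If $P\in\cM$ is regular, then $\wh v_*\to v_*$ in probability and
\[
\sqrt n(\wh D_*-D)=n^{-1/2}\sum_{i=1}^n\phi_*(O_i)+o_p(1)\overset d\to{\rm N}(0,v_*).
\]
\item $\sup_{P\in\cM}\pr(\sqrt n|\wh D_*-D|>2\kappa_n)\to0$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{th:unif}
Assume C1. Then
\[
\sup_{P\in\cM}\sup_x\big|\pr\{(N/\wh v_0)^{1/2}(\wh D_0-D)\le x\}-\pr\{{\rm N}(0,1)\le x\}\big|\to0 .
\]
In probability, $\wh v_0\to v_H$ at every $P\in\cM_\pi$, and $\wh v_0\to v_*$ at every regular $P\in\cM\setminus\cM_\pi$. For each $\psi$, $\sqrt n(\wh D_\psi-D)$ is bounded in probability uniformly over $\cM$.
\end{Theorem}

To state optimality, define the local risk at $P$ of an estimator $\wh D$ over a model $\cal Q$ as
\[
r(\wh D;{\cal Q})=\sup_{(P_n)}\ \lim_{M\to\infty}\limsup_{n\to\infty}E_{P_n}\min[n\{\wh D-D(P_n)\}^2,M].
\]
The supremum is over sequences $P_n\in\cal Q$ with $P_n^n$ contiguous to $P^n$. We call $P$ \emph{interior} if (\ref{eq:bounds}), and the bounds on $B_t$ and $m_t$ for $t\in S(P)$, also hold with some constant smaller than $L$. With $\xi\sim{\rm N}(0,1)$, the constrained minimax risk of Bickel (1983) is
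\[
\Psi(\varepsilon)=\inf\Big[\sup_{b\in\mathbb R}E\{g(b+\xi)-b\}^2:\ g\mbox{ Borel},\ Eg(\xi)^2\le\varepsilon\Big].
\]
We have $\Psi(1)=1$ and $\Psi(0)=\infty$, and $\Psi(\varepsilon)$ is of order $\log(1/\varepsilon)$ as $\varepsilon\to0$.

\begin{Theorem}\label{th:opt}
Assume C1, and let $P\in\cM$ be regular and interior.
\begin{enumerate}[label=(\alph*)]
\item Every estimator has $r\{\wh D;\cM(P)\}\ge v_*$, with equality for $\wh D_*$.
\item The least value of $r(\wh D;\cM)$ is $v_H$ if $P\in\cM_\pi$, and $v_*$ otherwise. In both cases $\wh D_0$ attains it.
\item If $P\in\cM_\pi$ and $\tau>0$, then for $0\le\varepsilon\le1$,
\[
\inf\big[r(\wh D;\cM):\ r\{\wh D;\cM(P)\}\le v_*+\varepsilon\tau^2\big]=v_*+\Psi(\varepsilon)\tau^2 .
\]
For $\varepsilon>0$ the infimum is approached by estimators $\wh D_\psi$ with $\psi$ not depending on $P$.
\end{enumerate}
\end{Theorem}

By (a), no weighted average of estimators that are regular in $\cM(P)$ can improve on $\wh D_*$. Part (c) quantifies the non-uniformity that GML anticipated. Obtaining the whole gain $\tau^2$ forces an unbounded local risk, while obtaining all but a fraction $\varepsilon$ of it costs a logarithmic factor. Part (b) shows that there is no cost when the propensity model is wrong.

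The bandwidth conditions of GML call for kernels of order above $d$, whereas C1 asks for about $d/2$ derivatives of the link alone. This threshold cannot be lowered. Robins et al.\ (2009, Theorem 3.1) consider a binary response and $d$ covariates, with $\mu_1$ and $\omega_1$ H\"older of orders $s$ and $s'$, where $s+s'<d/2$. They show that the minimax rate for $E(\mu_1)$ is no faster than $n^{-2(s+s')/(2s+2s'+d)}$. Their alternatives are small perturbations of constants, and belong to our models with $B=0$ when $L$ is large. Taking the order of the unmodelled function close to zero shows that no estimator is uniformly root-$n$ consistent over $\cM$ if $s_t<d_t/2$ or $s_\alpha<d_\alpha/2$.

\section{An Example}

Let $X=(X_1,X_2)$ be uniform on $[-1,1]^2$, with $\mu_0=\mu_1={\rm logit}\,\pi_1=X_1$. Let the errors be conditionally normal, with variance $a\in(0,1)$ if $|X_2|\le1/2$ and variance one otherwise. For large $L$, all three models hold with one index and $B=0$, and $P$ is regular and interior. Here $\wt G_t=X_2$ has mean zero. With $\Omega=E(\omega_0+\omega_1)=2+2\sinh1$, formula (\ref{eq:vstar}) gives
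\[
v_*=\frac{2a}{1+a}\,\Omega,\qquad v_H=\frac{1+a}{2}\,\Omega .
\]
In Theorems 3.1 and 3.4 of GML, the terms due to estimating the indices vanish in this example, and $E(\omega_t\mid Z_t)=\omega_t$. So IMP and AIPW both have influence function $\phi_H$, and every weighted average has variance $v_H$. The ratio $v_*/v_H=4a/(1+a)^2$ is about one third at $a=0.1$, and tends to zero with $a$.

\section{Discussion}

Full efficiency in the index response models is compatible with double robustness, at essentially the smoothness needed for root-$n$ estimation alone. The dimensions need not be known for Theorem \ref{th:eff}(b). If $d_t\le\bar d$ and $s_t>\max(1,\bar d/2)$, use the union of the classes in Step 1, and the least dimension with nonempty $\cN$ in Step 2. By the proof of Lemma \ref{lem:unif}, with probability tending to one this selects the least $d$ such that $\mu_t\in\cF(d,s_t)$, if there is one. The result then holds with that dimension.

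Our results are asymptotic and assume bounded covariates and a known $L$. Efficiency is claimed only at regular laws, and is not uniform. We do not treat the boundary $s=d/2$, or single index response links with $1/2<s\le1$. The nets used in calibration are exponentially large, so the construction shows what is attainable but is not a practical algorithm.

\section*{References}
{\small\begin{description}[itemsep=0pt,font=\normalfont]
\item Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.
\item Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104, 863--880.
\item Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, 511--528. Academic Press.
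\item Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Ann. Statist.} 12, 864--879.
\item Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\item Ghosh, T., Ma, Y. and de Luna, X. (2018). Sufficient dimension reduction for feasible and robust estimation of average causal effect. arXiv:1811.01992.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.
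\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\item Li, H. H. (2024). Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.
\item Liu, J., Ma, Y. and Wang, L. (2018). An alternative robust estimator of average treatment effect in causal inference. \emph{Biometrics} 74, 910--923.
\item Luo, W., Zhu, Y. and Ghosh, D. (2017). On estimating regression-based causal effects using sufficient dimension reduction. \emph{Biometrika} 104, 51--65.
\item Ma, Y. and Zhu, L. (2014). On estimation efficiency of the central mean subspace. \emph{J. R. Statist. Soc. B} 76, 885--901.
\item Noarov, G. and Roth, A. (2026). Defensive boosting for online probabilistic forecasting. arXiv:2608.13554.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
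\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.
\item van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. In \emph{Proc. AISTATS}.
\end{description}}

\section*{Appendix}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{A.\arabic{subsection}}

The positive constants $C$ and $c$ may change from line to line, and $n$ is large. When applied to a fitted function, $E$, $\var$ and $\|\cdot\|$ integrate over a new observation only. ``With high probability'' means with probability tending to one.

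\subsection{Proof of Properties of Calibration}

For sequences $g=(g_i)_{i\le\nu}$ and $h=(h_i)_{i\le\nu}$ of functions of $W$, write
\[
\tn g^2=\nu^{-1}\sum_iE(g_i^2),\qquad\langle g,h\rangle_l=\nu^{-1}\sum_iE(V_lg_ih_i).
\]
A single function is treated as a constant sequence. Let $f^l$ be the sequence of $l$th coordinates of the forecasts.

\begin{Lemma}\label{lem:cal}
With probability at least $1-2e^{-\ell^2}$, the following hold for each $l$, with constants depending only on $K$ and those in (\ref{eq:ent}).
\begin{enumerate}[label=(\alph*)]
\item $\tn{f^l-\theta_l}^2\le C\inf_{g\in\cal D}[\|g-\theta_l\|^2+\{c(g)+\ell^2\}/\nu]$. This is at most $Cn^{-1/2}$ if $\theta_l\in\cC$.
\item $|\langle f^l-\theta_l,g-g^\circ\rangle_l|\le Cn^{-1/2-c}$ for all $g\in\cC$ and $g^\circ\in\cC\cup\{f^1,\dots,f^k\}$ such that $\tn{g-g^\circ}\le n^{-1/20}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The fixed point property gives $\{\theta_l(w)-y_l\}\Phi_l(w,y)\le0$ at $y=f_i(w)$. Also $E\{(U_l-V_ly_l)^2\mid W\}\le K_1$. So, given the past and $W_i$, the mean of $F_i$ is at most
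\[
1+E(V_l\mid W_i)(\theta_l-y_l)\lambda h/(1+K_1\lambda^2h^2).
\]
Hence the sum of $\Gamma_i$ over all tests and $\lambda$ is a nonnegative supermartingale. Its initial value is at most $6e^{-3}<1$.

Fix a test and $\lambda$. Put $h_i(w)=h\{w,f_i(w)\}$, $b_i=E\{V_l(\theta_l-f_i^l)h_i\}$ and $q_i=E(h_i^2)$. Since $\chi(x)\chi(-x)=1+x^4/4\ge1$ and $|\lambda h|\le1$,
\[
E(F_i^{-1}\mid\mbox{past})\le1-\lambda b_i+C\lambda^2q_i\le\exp(-\lambda b_i+C\lambda^2q_i).
\]
Thus the variables $\Gamma'=\Gamma_0\prod_iF_i^{-1}\exp(\lambda b_i-C\lambda^2q_i)$ also have a sum with mean at most one. By Markov's inequality, with probability at least $1-2e^{-\ell^2}$ all $\Gamma_\nu$ and all $\Gamma'$ are at most $e^{\ell^2}$. Multiplying the two bounds gives
\[
\lambda\sum b_i\le C\lambda^2\sum q_i+2({\rm cost}+\log|\Lambda|+\ell^2).
\]
Let $u=({\rm cost}+\ell^2)/\nu$. Take $|\lambda|$ within a factor two of $\min(1,\sqrt u/\tn h)$, with either sign. This yields
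\begin{equation}\label{eq:test}
|\langle f^l-\theta_l,h\rangle_l|\le C(\tn h\sqrt u+u).
\end{equation}
The left side is bounded by a constant. So (\ref{eq:test}) also holds for the discarded tests, and its right side may be replaced by $C\sqrt u$.

For (a), write $x=\tn{f^l-\theta_l}$ and $y=\|g-\theta_l\|$. Split $f^l-\theta_l=(f^l-g)+(g-\theta_l)$ and apply (\ref{eq:test}) to $(f^l-g)/(2K)$. We get $x^2/K\le C\{(x+y)\sqrt u+u+xy\}$, so $x^2\le C(y^2+u)$. If $\theta_l\in\cC$, take $g\in\cC_r$ with $2^{-r}\asymp n^{-1/4}$ and use $\gamma<2$.

For (b), let $g_r\in\cC_r$ be within $2^{-r}$ of $g$, and choose $r_0$ with $2^{-r_0}\asymp e=n^{-1/20}$. Apply the bound $C\sqrt u$ to each normalized difference $g_r-g_{r-1}$. Then $g-g_{r_0}$ contributes at most
\[
C\sum_{r>r_0}2^{-r}\{(2^{r\gamma}+\ell^2)/\nu\}^{1/2}\le C\ell e^{1-\gamma/2}\nu^{-1/2}.
\]
If $g^\circ\in\cC$, replace it by $g^\circ_{r_0}$ in the same way. What remains is a bounded multiple of a test of cost at most $Ce^{-\gamma}$, and has norm at most $Ce$. By (\ref{eq:test}) it contributes at most $C(\ell e^{1-\gamma/2}\nu^{-1/2}+\ell^2e^{-\gamma}/\nu)$. All these terms are $O(n^{-1/2-c})$.
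\end{proof}

\subsection{Proof of Properties Holding at All Laws}

We use a standard maximal inequality. If a uniformly bounded class satisfies (\ref{eq:ent}) and its members have norm at most $Ce$, where $e\le1$, then
\begin{equation}\label{eq:max}
E\sup_g|(\EE_j-E)g|\le C(e^{1-\gamma/2}\nu^{-1/2}+e^{-\gamma}/\nu)
\end{equation}
(van der Vaart and Wellner, 1996, Lemma 3.4.2). We always apply it conditionally on the earlier blocks.

\begin{Lemma}\label{lem:unif}
Assume C1. Statements (a)--(c) hold with high probability, uniformly over the laws concerned.
\begin{enumerate}[label=(\alph*)]
\item $|\wh\delta_t|\le C\ell$, $\|\wh\delta_t\|\le C$ and $E\{\pi_t(\bar\omega_t-\wh\delta_t)^2\}\ge c$.
\item If $P\in\cM_\pi\cup\cM_t$, then $|E\wh s_t-E\mu_t|\le Cn^{-1/2-c}$. If $P\in\cM_\pi$, then $R=0$.
\item If $P\in\cM_t$, then $(B_t,m_t)\in\cN'$, and $\|m\circ z_B-\mu_t\|\le3n^{-1/10}$ on $\cN$. Moreover $|E\wh\zeta_t|\le2n^{-1/2}/\ell$ and $E\{\pi_t\sigma_t^2(\bar\omega_t-\wh\delta_t)^2\}\le E(\pi_t\sigma_t^2\bar\omega_t^2)+o(1)$.
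\item For fixed $P$, the norms of $\bar\mu_t-\mu_t$, $\bar\omega_t-\omega_t$, $\wh\sigma_t^2-\sigma_t^2$ and $\wh s-D-\phi_H$ tend to zero in probability. With high probability, $\wh\delta_t=0$ if $P\notin\cM_t$, and $R=1$ if $P\notin\cM_\pi$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Drop the subscript $t$. In Step 1 the bias is
\[
E\wh s_t-E\mu=-\nu^{-1}\sum_iE\{\pi(\omega_i-\omega)(\mu_i-\mu)\}.
\]
If $\mu\in\cF$, then $\tn{f^1-\mu}\le Cn^{-1/4}$, and Lemma \ref{lem:cal}(b) with $l=2$, $g=\mu$ and $g^\circ=f^1$ bounds the bias. If $\omega\in\cW$, exchange the two coordinates. For fixed $P$, continuous functions are dense in $L_2(P)$. So Lemma \ref{lem:cal}(a) and Jensen's inequality give the convergences in (d).

By (\ref{eq:max}), with high probability $\sup_{f\in\cF}|(\EE_2-E)(f-\bar\mu)^2|\le n^{-1/5}/2$. All members of $\cN$ then satisfy $\|m\circ z_B-\bar\mu\|\le2n^{-1/10}$. If $\mu\in\cF$, then $\|\bar\mu-\mu\|\le Cn^{-1/4}$, so the true pair is in $\cN$ and the radius in (c) follows. If $P\notin\cM_t$ is fixed, $\mu$ is at positive distance from the compact set $\cF$, so $\cN$ is empty. The same argument with $\cW_1$ proves the claims about $R$.

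The functions $q^B$ are uniformly bounded. Symmetrization and Hoeffding's inequality therefore give
\begin{equation}\label{eq:noise}
\max_{B'\in\fB_n}|\EE_4(AJ^{B'}\epsilon)|=O_p\{(\ell/\nu)^{1/2}\}=o_p(\ell^2n^{-1/2}).
\end{equation}
So the true pair is in $\cN'$ when $P\in\cM_t$.

When $|\wh\eta|\le\ell$, $\wt\delta$ is a combination, with coefficients at most $\ell$, of a fixed number of bounded functions that do not depend on block 5. Applying (\ref{eq:max}) with $e=n^{-1/10}$ to each of them gives
\begin{equation}\label{eq:dev}
\sup_{(B,m)\in\cN'}|(\EE_5-E)\{A\wt\delta(m\circ z_B-\wh f)\}|=O_p(n^{-1/2-c}).
\end{equation}
As the true pair is in $\cN'$, (\ref{eq:ch1}) now bounds $E\wh\zeta_t=E\{A\wh\delta(\mu-\wh f)\}$ as claimed.

Likewise, by Chebyshev's inequality, the averages in (\ref{eq:ch2}) differ from their expectations by $O_p(\ell^2\nu^{-1/2})$. If the checks are passed, we get $E\{\pi(\bar\omega-\wh\delta)^2\}\ge1/4$ and
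\[
E\{\pi\sigma^2(\bar\omega-\wh\delta)^2\}\le E(\pi\sigma^2\bar\omega^2)+C\|\mu-\wh f\|^2+o(1).
\]
This gives (a) and the rest of (c). If $\wh\delta=0$ these statements are immediate, since $1\le\bar\omega\le L$.
\end{proof}

\subsection{Proof of Properties at Regular Laws}

Fix a regular $P$ and $t\in S(P)$. Drop the subscript $t$, and denote the true pair by $(B_*,m_*)$. Constants may now depend on $P$. Let $\Pi_B$ be conditional expectation given $z_B(X)$, and put $\vartheta=\min(s-1,1)>0$. Gradients of members of $\cH$ are uniformly $\vartheta$-H\"older.

\begin{Lemma}\label{lem:geo}
(a) For bounded $f(X)$, $\|\Pi_Bf-\Pi_{B_*}f\|\to0$ as $B\to B_*$.

(b) For all small $e>0$, if $(B,m)\in\fB\times\cH$ and $\|m\circ z_B-\mu\|\le e$, then
\[
|B-B_*|\le Ce,\qquad\|(m-m_*)(Z)\|\le Ce,\qquad\|\nabla(m-m_*)(Z)\|\le Ce^c .
\]
\end{Lemma}

\begin{proof}
(a) If $f$ is a function of $Z$, approximate it by a continuous one. It remains to treat $f$ with $\Pi_{B_*}f=0$. Let $\varphi$ be the conditional density of $X_{(1)}$ given $X_{(2)}$. Then
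\[
E|\Pi_Bf|=\int\Big|E\{(f\varphi)(z-B\trans X_{(2)},X_{(2)})\}\Big|\,dz .
\]
This is continuous in $B$, by continuity of translations in $L_1$ and dominated convergence, and it vanishes at $B_*$. Boundedness gives convergence in $L_2$.

(b) By compactness and C2, $B\to B_*$ uniformly as $e\to0$. With $b=\vect(B-B_*)$,
\[
m\circ z_B-\mu=(m-m_*)\circ z_B+G\trans b+O(|b|^{1+\vartheta}).
\]
Apply $1-\Pi_B$, which removes the first term. By (a) and C2, $\|(1-\Pi_B)G\trans b\|\ge c|b|$ for $B$ near $B_*$. This proves the first bound, and the second follows from the Lipschitz property of $m$.

For the third, let $g=m-m_*$, $y=e^{1/2}$ and $u=e^{\vartheta/(4+4\vartheta)}$. Divide the domain into cubes with side of order $u^{1/\vartheta}$, on which each $\partial_jg$ varies by at most $u/2$. If $|\partial_jg|>u$ somewhere in a cube, then $g$ is monotone in $z_j$ on it with slope at least $u/2$. So $\{|g|\le y\}$ fills at most a fraction $Cy/u^{1+1/\vartheta}=Ce^{1/4}$ of that cube. Since $Z$ has a bounded density,
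\[
\pr\{\max_j|\partial_jg(Z)|>u\}\le\pr\{|g(Z)|>y\}+Ce^{1/4}\le Ce^{1/4}.
\]
As $\nabla g$ is bounded, $\|\nabla g(Z)\|^2\le C(u^2+e^{1/4})$.
\end{proof}

\begin{Lemma}\label{lem:reg}
We have $\|\wh\delta-\delta\|\to0$ in probability, and $|\wh\delta|\le C$ with high probability.
\end{Lemma}

\begin{proof}
Lemma \ref{lem:cal} holds with high probability for all fits in Step 3 at once, since there are polynomially many. By Lemmas \ref{lem:unif}(c) and \ref{lem:geo}(b), with high probability all $(B,m)\in\cN$ satisfy
\begin{equation}\label{eq:loc}
|B-B_*|+\|(m-m_*)(Z)\|\le Cn^{-1/10},\qquad\|\nabla(m-m_*)(Z)\|\le Cn^{-c}.
\end{equation}
In particular $\|\wh G-G\|\le Cn^{-c}$. Below, $B'$ ranges over the points of $\fB_n$ within $Cn^{-1/10}$ of $B_*$.

\emph{Limits of Step 3.} The target at $B'$ is $\Pi_{B'}(\pi q)/\Pi_{B'}(\pi/\wh\sigma^2)$. Let $q_\infty$ be the coordinate of $(\omega,G/\sigma^2)$ that is the limit of $q$. Conditional expectations are contractions, so by Lemma \ref{lem:geo}(a) the target converges in $L_2$ to $aE(\pi q_\infty\mid Z)$, uniformly in $B'$. Approximate this limit by $g(Z)$ for a fixed $g\in\cal D$, and note that $g\circ z_{B'}\to g(Z)$ uniformly. Lemma \ref{lem:cal}(a) then gives
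\begin{equation}\label{eq:lim}
\max_{B'}\big(\|\delta^{B'}-\delta^\circ\|+\|J^{B'}-J\|\big)=o_p(1),\qquad\delta^\circ=\omega-a/\sigma^2,\quad J=\wt G/\sigma^2 .
\end{equation}
Direct calculation shows $E(\pi GJ\trans)=I$ and $E(\pi G\delta^\circ)=E(\wt G)$.

\emph{An expansion.} For $(B,m)\in\cN$, write
\[
m\circ z_B-m_*\circ z_{B'}=(m-m_*)\circ z_{B'}+(m\circ z_B-m\circ z_{B'}).
\]
For any $g$, the construction of $q^{B'}$ gives $E\{\pi q^{B'}(g\circ z_{B'})\}=-\langle f^1-\theta_1,g\rangle_1$, in the notation of the corresponding fit. The first term above has norm at most $Cn^{-1/10}$, so Lemma \ref{lem:cal}(b) applies to it. By the mean value theorem and (\ref{eq:loc}), the second term is $G\trans\vect(B-B')$ up to an $L_2$ error of $Cn^{-c}|B-B'|$. Hence, uniformly over $\cN$ and $B'$,
\begin{equation}\label{eq:exp}
E\{\pi q^{B'}(m\circ z_B-m_*\circ z_{B'})\}=E(\pi q^{B'}G\trans)\vect(B-B')+O\{n^{-c}(|B-B'|+n^{-1/2})\}.
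\end{equation}

\emph{Size of $\cN'$.} Take for $B'$ a grid point nearest to $B_*$, so that $m_*\circ z_{B'}=\mu+O(1/n)$. By the definition of $\cN'$, (\ref{eq:noise}) and (\ref{eq:max}), with high probability every member of $\cN'$ satisfies
\[
|E\{\pi J^{B'}(m\circ z_B-\mu)\}|\le3\ell^2n^{-1/2}.
\]
The matrix $E(\pi J^{B'}G\trans)$ converges to $I$, which is nonsingular by C2. So (\ref{eq:exp}) implies
\begin{equation}\label{eq:size}
\sup_{(B,m)\in\cN'}|B-B_*|\le C\ell^2n^{-1/2}.
\end{equation}

\emph{Step 5.} By (\ref{eq:lim}), $\wh\eta\to I^{-1}E(\wt G)$ in probability. Thus $\wt\delta$ is bounded with high probability, and converges in $L_2$ to $\delta^\circ-E(\wt G)\trans I^{-1}J=\delta$. Since $\EE_5(A\wh G\wt\delta)=0$, we have $E(\pi\wh G\wt\delta)=O_p(\nu^{-1/2})$, and so $E(\pi G\wt\delta)=O_p(n^{-c})$. Apply (\ref{eq:exp}) with $B'=\check B$ to $(B,m)\in\cN'$ and to $(\wh B,\wh m)$, and subtract. With (\ref{eq:size}), this gives, uniformly over $\cN'$,
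\[
E\{\pi\wt\delta(m\circ z_B-\wh f)\}=E(\pi\wt\delta G\trans)\vect(B-\wh B)+O_p(\ell^2n^{-1/2-c})=O_p(\ell^2n^{-1/2-c}).
\]
By (\ref{eq:dev}), check (\ref{eq:ch1}) is passed with high probability.

The first average in (\ref{eq:ch2}) converges to $E(\pi w^2)\ge\{E(\pi w)\}^2=1$. In the second inequality, the right side minus the left converges to $E(\pi\sigma^2\delta^2)$. So if $\|\delta\|>0$, then $\wh\delta=\wt\delta$ with high probability. If $\delta=0$, both possible values of $\wh\delta$ converge to $\delta$.
\end{proof}

\subsection{Proof of Theorems \ref{th:eff} and \ref{th:unif}}

Condition on the five blocks, and let $g$ be $\wh s$ or $\wh s-\wh\zeta$. By Lemma \ref{lem:unif}(a), $|g|\le C\ell(1+|Y|)$ and $\var(g)\le C$. The coefficient of $Y$ in $g$ on $\{T=t\}$ is $\pm\bar\omega_t$ or $\pm(\bar\omega_t-\wh\delta_t)$, so $\var(g)\ge E\var(g\mid X,T)\ge c$. By the Berry--Esseen and Chebyshev inequalities, the studentized version of $(\EE_N-E)g$ is asymptotically standard normal, and the sample variance is $\var(g)+o_p(1)$. Both statements are uniform over the laws satisfying (\ref{eq:bounds}).

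By Lemma \ref{lem:unif}, $E\wh s-D=o_p(n^{-1/2})$ uniformly over $\cM$. This proves Theorem \ref{th:eff}(c). Also $E\wh\zeta=o_p(n^{-1/2})$, uniformly over $\cM_0\cap\cM_1$ and at every fixed $P\in\cM$. In these cases $N^{1/2}\wh\Delta=O_p(1)$, so $\wh D_*=\EE_N(\wh s-\wh\zeta)$ with high probability. The normal limits in Theorem \ref{th:eff}(a) follow. For fixed $P$, Lemma \ref{lem:unif} gives $\|\wh\zeta_t-A_t\wh\delta_t\epsilon_t\|=o_p(1)$ and
\[
\var(\wh s-\wh\zeta)=\var(\mu_1-\mu_0)+\sum_tE\{\pi_t\sigma_t^2(\bar\omega_t-\wh\delta_t)^2\}+o_p(1)\le v_H+o_p(1).
\]
If $P$ is regular, Lemma \ref{lem:reg} gives $\|\wh\zeta-\zeta\|=o_p(1)$. Then Chebyshev's inequality yields $\wh D_*-D=\EE_N\phi_*+o_p(n^{-1/2})$. As $N/n\to1$, part (b) follows.

For Theorem \ref{th:unif}, note that $\wh D_0=\EE_N(\wh s-R\wh\zeta)$. Uniformly over $\cM_\pi$ we have $R=0$ with high probability. Uniformly over $\cM_0\cap\cM_1$, both values of $R$ give a bias of $o_p(n^{-1/2})$. This proves uniform normality. The limits of $\wh v_0$ follow from Lemmas \ref{lem:unif}(d) and \ref{lem:reg}. Finally, $|\wh D_\psi-\wh D_0|\le N^{-1/2}\wh\tau\|\psi\|_\infty$, and $\wh\tau=O_p(1)$ uniformly by Lemma \ref{lem:unif}(a). \qed

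\subsection{Proof of Theorem \ref{th:opt}}

\emph{The Gaussian problem.} The function $\Psi$ is convex and nonincreasing. It equals one on $[1,\infty)$, because the observation itself is minimax. For $0<\varepsilon<1$, soft thresholding at $\{2\log(1/\varepsilon)\}^{1/2}$ shows $\Psi(\varepsilon)\le1+2\log(1/\varepsilon)$. So $\Psi$ is continuous on $(0,\infty)$. If $Eg(\xi)^2\le\varepsilon$, then $|Eg(b+\xi)|\le(\varepsilon e^{b^2})^{1/2}$ by Cauchy--Schwarz. Taking $b^2=\log(1/\varepsilon)$ gives $\Psi(\varepsilon)\ge(b-1)^2$ for small $\varepsilon$.

For $\varepsilon>0$, the infimum defining $\Psi(\varepsilon)$ may be restricted to rules $g(x)=x-\psi(x)$ with $\psi$ bounded and continuous. Indeed, start from a nearly optimal rule for a slightly smaller $\varepsilon$. Truncating $g(x)$ to $[x-M,x+M]$ increases the risk by at most $4E\{\xi^2I(|\xi|>M)\}$, and makes the risk continuous in $b$. Now average $g(x+u)$ over $|u|\le h$. The resulting $\psi$ is continuous, and the root risk at $b$ is at most $h$ plus the largest previous root risk on $[b-h,b+h]$. Let $M$ be large and then $h$ small.

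\emph{Upper bounds.} Let $P_n\in\cM$ be a contiguous sequence. Statements that hold with high probability under $P$ also do so under $P_n$. Moreover $P_n\to P$ in total variation, since otherwise a subsequence could be tested consistently against $P$. The functions $\wh s,\wh\zeta,\phi_*,\zeta$, taken at $P$, are bounded by $C(1+|Y|)$ with high probability. By (\ref{eq:bounds}), the convergences $\wh s\to D(P)+\phi_H$ and $\wh\zeta\to\zeta$ therefore also hold in $L_2(P_n)$. Put $\mathbb G=N^{1/2}(\EE_N-E_{P_n})$. Lemma \ref{lem:unif}(b) gives, under $P_n$,
\[
N^{1/2}\{\wh D_H-D(P_n)\}=\mathbb G(\phi_*+\zeta)+o_p(1),\qquad\wh\tau=\tau+o_p(1).
\]
By Lyapunov's theorem, $(\mathbb G\phi_*,\mathbb G\zeta)$ converges in law to $(v_*^{1/2}\xi_1,\tau\xi_2)$, with $\xi_1,\xi_2$ independent standard normal.

Under $P$, $N^{1/2}\wh\Delta=N^{1/2}\EE_N\zeta+o_p(1)$ is tight. By contiguity, under $P_n$,
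\[
N^{1/2}\wh\Delta=\mathbb G\zeta+b_n+o_p(1),\qquad b_n=N^{1/2}E_{P_n}\zeta=O(1).
\]
Also $N^{1/2}\wh\Delta=\mathbb G\zeta+N^{1/2}E_{P_n}\wh\zeta+o_p(1)$. If $P_n\in\cM(P)$, Lemma \ref{lem:unif}(c) and (d) therefore show that $b_n\to0$. This proves $r\{\wh D_*;\cM(P)\}=v_*$.

If $P\notin\cM_\pi$, then $R=1$ with high probability under $P_n$. By Lemma \ref{lem:unif}(b), $P_n\notin\cM_\pi$ for large $n$, so $P_n\in\cM(P)$ and $r(\wh D_\psi;\cM)=v_*$.

If $P\in\cM_\pi$, then $R=0$ with high probability, so $r(\wh D_0;\cM)=v_H$. When $\tau>0$, along any subsequence with $b_n/\tau\to b$,
\[
\sqrt n\{\wh D_\psi-D(P_n)\}\overset d\to v_*^{1/2}\xi_1+\tau\{\xi_2-\psi(b+\xi_2)\}.
\]
The limit has second moment $v_*+\tau^2E\{g(b+\xi)-b\}^2$, where $g(x)=x-\psi(x)$. Since $b=0$ for sequences in $\cM(P)$, this proves the upper bound in (c).

\emph{Submodels.} Let $\epsilon_t'=\epsilon_tI(|\epsilon_t|\le M)$, and write $E_t$ for expectation given $(X,T=t)$. For large $M$, the function
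\[
k_t=(\epsilon_t'-E_t\epsilon_t')/E_t(\epsilon_t'\epsilon_t)
\]
is bounded, with $E_tk_t=0$ and $E_t(k_t\epsilon_t)=1$. By (\ref{eq:bounds}), $E_t(k_t-\epsilon_t/\sigma_t^2)^2\to0$ uniformly as $M\to\infty$. For small $u=(u_1,u_2)$, define
\[
\frac{dP_u}{dP}=\{1+u_1(\mu_1-\mu_0-D)\}\Big\{1+\sum_tA_t(\mu_{t,u}-\mu_t)k_t\Big\},
\]
where
\[
\mu_{t,u}=\begin{cases}(m_t+u_1g_t)\circ z_{B_t+u_1H_t}+u_2(2t-1)\sigma_t^2\delta_t,&t\in S(P),\\ \mu_t+u_1(2t-1)\sigma_t^2\omega_t,&t\notin S(P).\end{cases}
\]
Here $g_t$ is a polynomial and $H_t$ a matrix, chosen so that $g_t(Z_t)+G_t\trans\vect(H_t)$ approximates $(2t-1)\sigma_t^2w_t$ in $L_2$. The law $P_u$ has the same propensity score as $P$, and has regressions $\mu_{t,u}$. Since $P$ is interior, $P_u$ satisfies (\ref{eq:bounds}) and $P_{(u_1,0)}\in\cM(P)$. If $P\in\cM_\pi$, all $P_u$ lie in $\cM$.

The likelihood ratio is differentiable at $u=0$ uniformly in the observation. So the model is differentiable in quadratic mean, with bounded scores $(S_1,S_2)$. Differentiating $D(P_u)=E_{P_u}(\mu_{1,u}-\mu_{0,u})$ gives the gradient $\{E(\phi_HS_1),E(\phi_HS_2)\}$. As the approximations are refined, $(S_1,S_2)\to(\phi_*,\zeta)$ in $L_2$.

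\emph{Lower bounds.} Suppose that $P\in\cM_\pi$ and $\tau>0$. Orthonormalize the scores by a linear change of $u$ that preserves the line $u_2=0$. The new gradient $\alpha=(\alpha_1,\alpha_2)$ can be made arbitrarily close to $(v_*^{1/2},\tau)$. Let $r_1=r\{\wh D;\cM(P)\}$ and $r_2=r(\wh D;\cM)$. We may assume $r_2<\infty$.

Then $\sqrt n\{\wh D-D(P)\}$ is tight under $P$. By Prohorov's theorem and Le Cam's third lemma, along a subsequence it converges in law under $P_{h/\sqrt n}$ for every $h\in\mathbb R^2$. By the representation theorem (van der Vaart, 1998, Theorem 7.10), these limits are the laws of a randomized statistic $Q$ based on $(W_1,W_2)\sim{\rm N}(h,{\rm Id})$. Consequently $E_h(Q-\alpha\trans h)^2$ is at most $r_2$ for all $h$, and at most $r_1$ when $h_2=0$.

Give $h_1$ the prior ${\rm N}(0,\kappa)$ and put $\beta=\kappa/(1+\kappa)$. The average risk equals
\[
\alpha_1^2\beta+E(Q-\alpha_1\beta W_1-\alpha_2h_2)^2 .
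\]
The function $g(W_2)=E(Q-\alpha_1\beta W_1\mid W_2)/\alpha_2$ does not depend on $h_2$. By Jensen's inequality,
\[
\alpha_2^2Eg(\xi)^2\le r_1-\alpha_1^2\beta,\qquad\alpha_2^2\sup_bE\{g(b+\xi)-b\}^2\le r_2-\alpha_1^2\beta .
\]
Let $\kappa\to\infty$ and $\alpha\to(v_*^{1/2},\tau)$. Since $\Psi\ge1$, we obtain $r_2\ge v_H$. If $r_1\le v_*+\varepsilon\tau^2$, we obtain $r_2\ge v_*+\Psi(\varepsilon')\tau^2$ for every $\varepsilon'>\varepsilon$. Letting $\varepsilon'\downarrow\varepsilon$ proves the lower bound in (c), including the case $\varepsilon=0$.

At any regular interior $P\in\cM$, the same argument with the single parameter $u_1$ gives $r_1\ge\alpha_1^2\beta$ whenever $r_1<\infty$, and hence $r_1\ge v_*$. This proves (a). Since $r_2\ge r_1$, it also proves the remaining cases of (b). \qed

\end{document}
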